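# Competitive Classification and Closeness Testing via Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a symmetric algorithm, tailored to two discrete distributions, can classify them or test their closeness with $n$ samples. Acharya, Das, Jafarpour, Orlitsky, Pan, and Suresh proved that one linear-time algorithm, told nothing about the distributions, then succeeds with $\mathcal O(n^{3/2}\log n)$ samples. We give a short, self-contained proof of their theorem that also removes the logarithm. The test compares two statistics with a fixed constant: a chi-square sum, and the imbalance between the two samples among symbols seen only once. The analysis consists of an exchangeability argument and a variance calculation.

**Keywords:** Classification, closeness testing, competitiveness, exchangeability

## 1. Background

Let $\overline X$ and $\overline Y$ be samples from unknown discrete distributions $P$ and $Q$. In *closeness testing* one must decide whether $P=Q$. In *classification* a third sample $\overline Z$ is drawn from $P$ or from $Q$, and one must decide which.

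Most guarantees for these problems involve the alphabet size and a prescribed distance between the distributions. Batu et al. (2000) tested closeness with a number of samples sublinear in the alphabet size, and Chan et al. (2014) found the optimal number. Diakonikolas and Kane (2016) rederived it by a simple reduction, and gave bounds that adapt to the shape of one of the distributions.

Acharya et al. (2011) proposed a benchmark that involves neither alphabet size nor distance: the number $n$ of samples needed by the best algorithm that knows $P$ and $Q$ but ignores the symbols' names. They matched it with $\mathcal O(n^3)$ samples. Acharya et al. (2012, Theorem 8) reduced this to $\mathcal O(n^{3/2}\log n)$ for both problems, and separately showed that $\tilde\Omega(n^{7/6})$ samples are sometimes necessary. Our subject is their upper bound, of which we know no other proof.

Their argument uses Poisson sampling, splits each sample in three, and separates high- from low-probability symbols. A chi-square statistic handles the former. For the latter, they compare exact formulas for joint-profile probabilities, count the likely profiles, and reduce the benchmark's error to $e^{-\Theta(\log^3 n)}$ to pay for the count. None of these steps is needed here except the chi-square statistic. We use the benchmark's symmetry only for symbols that appear once, and show that a single additional statistic accounts for all of them.

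Several ingredients come from earlier work. The chi-square statistic, and the ideas for converting between tests and classifiers, are from Acharya et al. (2012). Chan et al. (2014) applied such a statistic to all symbols at once and computed its moments given the pooled multiplicities, as we do. Bounding its denominators from below resembles the truncations of Balakrishnan and Wasserman (2019) and Canonne et al. (2022), and the flattening of Diakonikolas and Kane (2016). Grouping symbols seen once goes back to Good (1953). Our main lemma adapts the method behind finite de Finetti theorems, which treats a short prefix of an exchangeable sequence as a sample without replacement; see Stam (1978), Diaconis and Freedman (1980), and Gavalakis and Kontoyiannis (2021).

## 2. Definitions

We use the setting of Acharya et al. (2012). The alphabet $\mathcal A$ is finite or countable, and all samples are *i.i.d.* and mutually independent. Algorithms may be randomized, as theirs are. An algorithm is *symmetric* if applying one permutation of $\mathcal A$ to all its input symbols does not change the distribution of its output.

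A *closeness test* maps two sequences to `same` or `diff`. Its error for $P\ne Q$ at length $n$ is the larger of

- the probability of `same` when the sequences are drawn from $P$ and $Q$, respectively;
- the supremum, over all distributions $R$, of the probability of `diff` when both are drawn from $R$.

A *classifier* maps three sequences to `x` or `y`. Given length-$n$ sequences $\overline X\sim P$, $\overline Y\sim Q$, and $\overline Z$, it should output `x` if $\overline Z\sim P$ and `y` if $\overline Z\sim Q$. Its error is the larger of the two failure probabilities.

Let $N^T_{P,Q}(\epsilon)$ and $N^S_{P,Q}(\epsilon)$ be the smallest lengths at which a test $T$ and a classifier $S$ have error at most $\epsilon$. Let $N^t_{P,Q}(\epsilon)$ and $N^s_{P,Q}(\epsilon)$ be their minima over all symmetric tests and classifiers, including those designed for $(P,Q)$. We omit $\epsilon$ when it equals $1/10$.

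## 3. Results

In Section 4 we merge the two samples into one sequence of signed symbols, and show that a good classifier can tell the true signs from random ones.

In Section 5 we describe a symmetric closeness test $T$ and a symmetric classifier $S$. They take no parameters and run in linear time. Theorem 6 shows that for an absolute constant $C$ and all $P\neq Q$,

$$N^T_{P,Q}\le C\,(N^t_{P,Q})^{3/2}\qquad\text{and}\qquad N^S_{P,Q}\le C\,(N^s_{P,Q})^{3/2}.$$

This is Theorem 8 of Acharya et al. (2012) without its logarithmic factors. We do not optimize $C$. Corollary 7 extends the bounds to smaller error probabilities. The only outside results used are textbook inequalities: those of Markov, Chebyshev, and Jensen, and those in Appendix A.

## 4. Preliminaries

### Signed samples

It is standard to view two samples as one labeled sample, *e.g.,* Lopez-Paz and Oquab (2017). Draw independent uniform *signs* $s_1,s_2,\ldots\in\{\pm1\}$. Let $W_j=X_j$ if $s_j=1$ and $W_j=Y_j$ otherwise. For each symbol $i$ with $p_i+q_i>0$, define its *bias*

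$$\delta_i=\frac{p_i-q_i}{p_i+q_i}.$$

**Fact 1** *The pairs $(W_j,s_j)$ are i.i.d. with probabilities $\rho(i,1)=p_i/2$ and $\rho(i,-1)=q_i/2$. Consequently:*

- *The $W_j$ are i.i.d. according to $(P+Q)/2$.*
- *Given the signs, the $W_j$ are independent, distributed as $P$ where $s_j=1$ and as $Q$ elsewhere.*
- *Given the sequence $W$, the signs are independent, and $s_j$ has mean $\delta_{W_j}$.* ■

We write $W^n=(W_1,\ldots,W_n)$, and similarly for other sequences. Throughout, $\tilde s^n$ denotes uniform signs independent of everything else.

### Properties of closeness testing and classification

Every test $T$ induces a classifier $S$ that outputs `x` exactly when $T(\overline x,\overline z)=$ `same`.

**Lemma 2** *The induced classifier satisfies $N^S_{P,Q}(\epsilon)\le N^T_{P,Q}(\epsilon)$. In particular, $N^s_{P,Q}\le N^t_{P,Q}$.*

**Proof** The pair $(\overline X,\overline Z)$ is drawn from $(P,P)$ or $(P,Q)$, and $S$ errs only if $T$ does. If $T$ is symmetric, so is $S$. ■

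It therefore suffices to construct a test that competes with the best classifier. We use that classifier only through the next lemma, which is proved by routine repetition in Appendix B.

**Lemma 3** *Let $n=800N^s_{P,Q}<\infty$. There is a function $F:\mathcal A^n\times\{\pm1\}^n\to[0,1]$, invariant under permutations of $\mathcal A$, such that*

$$E\,F(W^n,s^n)-E\,F(W^n,\tilde s^n)\ge0.99.$$

## 5. Algorithms for closeness testing and classification

---

**Algorithm 1** Closeness test $T(\overline x,\overline y)$

**Input:** Two sequences of length $m$.

1. Let $L=\lfloor m^{1/3}\rfloor$, and form the signed sample $(W_j,s_j)$ for $j\le L^3$.
2. For each symbol $i$ appearing in it, let $\mu_i$ be its multiplicity and $D_i$ the sum of its signs. Set
$$U_1=\frac1L\sum_i\frac{D_i^2-\mu_i}{\max(\mu_i-1,\,L)}.$$
3. Let $J$ be the set of positions $j\le L^2$ whose symbol appears exactly once in $W_1,\ldots,W_{L^2}$. Set
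$$\sigma=\sum_{j\in J}s_j,\qquad U_2=\frac{\sigma^2}{|J|}\quad(U_2=0\text{ if }J=\emptyset).$$
4. Return `diff` if $U_1>20$ or $U_2>20$. Otherwise return `same`.

**Algorithm 2** Classifier $S(\overline x,\overline y,\overline z)$

Return `x` if $T(\overline x,\overline z)=$ `same`. Otherwise return `y`.

---

Both algorithms are symmetric and require only $\mathcal O(m)$ counter updates and arithmetic operations. The following example illustrates the role of $U_2$.

**Example 1** *Let $P$ be concentrated on one symbol, and let $Q$ move a small mass $\gamma$ from it onto so many other symbols that none is likely to repeat. Checking whether $\overline z$ is constant classifies with $\mathcal O(1/\gamma)$ samples. The only repeated symbol has bias at most $\gamma$, so $U_1$ needs order $1/\gamma^2$ samples or more. But the rare symbols all have sign $-1$, so $U_2$ is large once $L^2\gg1/\gamma$.*

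The analysis passes through one unobserved quantity, the total squared bias at repeated symbols in the first $L^2$ positions:

$$V=\sum_{j\le L^2,\ j\notin J}\delta_{W_j}^2 .$$

Lemma 4 shows that if some symmetric classifier needs far fewer than $L^2$ samples, then $V+U_2$ is large. Lemma 5 shows that $U_1$ detects a large $V$.

**Lemma 4** *Let $N=N^s_{P,Q}$. If $L^2\ge1600N$, then for every $t>0$,*

$$\Pr(V+U_2\le t)\le0.01+\frac{20\sqrt{N(t+2)}}{L}.$$

**Proof** Let $k=L^2$, and take $n=800N\le k/2$ and $F$ from Lemma 3. Only the first $k$ positions are used in this proof. Mask $W^k$ by replacing each symbol at a position in $J$ with $*$. Let $G$ consist of the masked sequence and $\sigma$. Then $G$ determines $J$, $V$, and $U_2$. It also determines $W^k$ up to a permutation of $\mathcal A$, and hence determines the function $F(W^n,\cdot)$.

*The signs given $G$.* The probability of a masked sequence $w$ together with signs $a\in\{\pm1\}^k$ is

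$$\prod_{j\notin J}\rho(w_j,a_j)\cdot\sum_{(i_j)_{j\in J}}\ \prod_{j\in J}\rho(i_j,a_j),$$

where the sum runs over all ways to fill $J$ with distinct symbols absent from $w$. Permuting $(a_j)_{j\in J}$ does not change this sum. Hence, given $G$, the signs outside $J$ are independent with means $\delta_{W_j}$. Independently of them, the signs in $J$ are uniform over all arrangements with sum $\sigma$.

*Predicting a sign.* Let $\eta_j=E[s_j\mid G,s_1,\ldots,s_{j-1}]$. If $j\notin J$, then $\eta_j=\delta_{W_j}$. If $j\in J$, then $\eta_j$ is the average of the $u_j=|J\cap\{j,\ldots,k\}|$ signs in $J$ not yet revealed. Given $G$, these are a sample without replacement from signs whose average is $\sigma/|J|$. By Fact 9,

$$E[\eta_j^2\mid G]\le v_j+e_j,\qquad\text{where}\quad (v_j,e_j)=\begin{cases}(\delta_{W_j}^2,\ 0)&j\notin J,\\[2pt] (\sigma^2/|J|^2,\ 1/u_j)&j\in J.\end{cases}\tag{1}$$

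*Averaging over positions.* Note that $\sum_{j\le k}v_j=V+U_2$. Let $H$ be the event that this sum is at most $t$. Permuting the $k$ i.i.d. pairs $(W_j,s_j)$ permutes the $v_j$ and preserves $H$, so $E[\mathbf 1_Hv_j]$ is the same for all $j$. Permuting only positions $j,\ldots,k$ shows that $\Pr(j\in J\mid u_j)=u_j/(k-j+1)$. Therefore, for $j\le n$,

$$E[\mathbf 1_Hv_j]\le\frac tk\qquad\text{and}\qquad E\,e_j\le\frac1{k-j+1}\le\frac2k.\tag{2}$$

Now condition the difference in Lemma 3 on $G$, which determines $H$. Outside $H$, bound the conditional difference by 1. On $H$, bound it by Fact 10 and (1). Jensen's inequality and (2) then give

$$0.99\le\Pr(H^c)+E\sqrt{\tfrac12\,\mathbf 1_H\sum_{j\le n}(v_j+e_j)}\ \le\ 1-\Pr(H)+\sqrt{\frac{n(t+2)}{2k}}.$$

Substituting $n=800N$ and $k=L^2$ proves the lemma. ■

In what follows, $W=(W_1,\ldots,W_{L^3})$, and $\mu=(\mu_i)$ is its vector of multiplicities.

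**Lemma 5** *For all $P$ and $Q$, the conditional mean $M=E[U_1\mid W]$ equals*

$$M=\frac1L\sum_i\delta_i^2\,\mu_i\min\Big(1,\frac{\mu_i-1}{L}\Big).$$

*Moreover,*

$$\mathrm{Var}(U_1\mid W)\le2+\frac{4M}L\qquad\text{and}\qquad E[V\mid\mu]\le M.$$

**Proof** Given $W$, the variables $\xi_j=s_j-\delta_{W_j}$ are independent, with mean 0 and variance at most 1. With $j$ and $l$ ranging over the positions of symbol $i$,

$$D_i^2-\mu_i=\sum_{j\ne l}s_js_l=\mu_i(\mu_i-1)\delta_i^2+2(\mu_i-1)\delta_i\sum_j\xi_j+2\sum_{j<l}\xi_j\xi_l .$$

The first term gives the formula for $M$. All the $\xi_j$ and $\xi_j\xi_l$ have mean zero and are pairwise uncorrelated. So, writing $d_i=\max(\mu_i-1,L)$,

$$\mathrm{Var}(U_1\mid W)\le\frac1{L^2}\sum_i\frac{4\mu_i(\mu_i-1)^2\delta_i^2+2\mu_i(\mu_i-1)}{d_i^2}\le\frac{4M}L+\frac2{L^3}\sum_i\mu_i=\frac{4M}L+2,$$

where we used $d_i\ge\mu_i-1$ and $d_i^2\ge(\mu_i-1)L$.

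Given $\mu$, the sequence $W$ is in uniformly random order. A fixed position $j\le L^2$ holds symbol $i$ with probability $\mu_i/L^3$. If it does, each of the other $\mu_i-1$ copies of $i$ lies in the first $L^2$ positions with probability at most $1/L$. Thus $j\notin J$ with conditional probability at most $\min(1,(\mu_i-1)/L)$. Weighting by $\delta_i^2$ and summing over $i$ and the $L^2$ positions gives $E[V\mid\mu]\le M$. ■

The main theorem follows by combining the two lemmas.

**Theorem 6** *Let $C=10^{13}$. For all $P\ne Q$, Algorithms 1 and 2 have error at most $1/10$ at every length $m\ge C(N^s_{P,Q})^{3/2}$. In particular,*

$$N^S_{P,Q}\le N^T_{P,Q}\le C\,(N^s_{P,Q})^{3/2}\le C\,(N^t_{P,Q})^{3/2}.$$

**Proof** By Lemma 2 it suffices to analyze $T$. Let $N=N^s_{P,Q}$, which we may assume finite. Every $m\ge\lfloor CN^{3/2}\rfloor$ gives $L\ge20000\sqrt N$.

If both sequences come from the same distribution, then given $W$ the signs are independent and uniform. Thus $U_1$ has mean 0 and variance at most 2, and $E\,U_2\le1$. By the Chebyshev and Markov inequalities, $T$ returns `diff` with probability at most $2/400+1/20<1/10$.

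Now let the sequences come from $P$ and $Q$. If $T$ returns `same`, then $U_1\le20$ and $U_2\le20$, so one of three events occurs.

1. $V+U_2\le1020$. By Lemma 4, this has probability at most $0.01+\sqrt{1022}/1000<0.05$.
2. $V>1000$ and $M<40$. Since $M$ is a function of $\mu$ and $E[V\mid\mu]\le M$, Markov's inequality given $\mu$ bounds the probability by $0.04$.
3. $U_1\le20$ and $M\ge40$. For every $W$ with $M\ge40$, Chebyshev's inequality bounds the conditional probability by
$$\frac{2+4M/L}{(M/2)^2}\le\frac1{200}+\frac2{5L}<0.01.$$

The three probabilities add up to less than $1/10$. ■

**Corollary 7** *For every $0<\epsilon<1/10$ there are a symmetric test $T'$ and a symmetric classifier $S'$ such that for all $P\ne Q$,*

$$N^{T'}_{P,Q}(\epsilon)=\mathcal O\Big((N^t_{P,Q})^{3/2}\log\frac1\epsilon\Big)\qquad\text{and}\qquad N^{S'}_{P,Q}(\epsilon)=\mathcal O\Big((N^s_{P,Q})^{3/2}\log\frac1\epsilon\Big).$$

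**Proof** Run $T$ or $S$ independently on $b$ disjoint, equally long parts of the input, with $b$ odd, and return the majority answer. If each run errs with probability at most $1/10$, then by Fact 8 the majority errs with probability at most $e^{-0.32b}$. So $b=\mathcal O(\log(1/\epsilon))$ suffices. ■

## Appendix A. General probability bounds

**Fact 8** (Hoeffding, 1963) *The average of $b$ independent variables, each confined to an interval of length $c$, exceeds its mean by $x>0$ or more with probability at most $e^{-2bx^2/c^2}$. The same bound holds for the lower tail.* ■

**Fact 9** *Draw $u\ge1$ signs without replacement from a collection of signs with average $a$. Their average $\eta$ satisfies $E\eta^2\le a^2+1/u$.*

**Proof** Each draw has mean $a$ and variance at most 1. Distinct draws have a common covariance, which is nonpositive because the sum of the whole collection is constant. Hence $\mathrm{Var}(\eta)\le1/u$. ■

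**Fact 10** *Let $s^n$ be arbitrary random signs and $\eta_j=E[s_j\mid s_1,\ldots,s_{j-1}]$. For every $f:\{\pm1\}^n\to[0,1]$,*

$$Ef(s^n)-Ef(\tilde s^n)\le\sqrt{\tfrac12\sum_{j\le n}E\eta_j^2}.$$

**Proof** By Pinsker's inequality, the left side is at most $\sqrt{K/2}$, where $K$ is the relative entropy, in nats, of the law of $s^n$ with respect to the uniform law. The chain rule for relative entropy and $\ln(1+x)\le x$ give

$$K=\sum_{j\le n}E\Big[\frac{1+\eta_j}2\ln(1+\eta_j)+\frac{1-\eta_j}2\ln(1-\eta_j)\Big]\le\sum_{j\le n}E\eta_j^2 .$$

For Pinsker's inequality and the chain rule, see Cover and Thomas (2006). ■

## Appendix B. Proof of Lemma 3

Let $S^*$ be a symmetric classifier with error at most $1/10$ at length $N=N^s_{P,Q}$. Let $F$ be the acceptance probability of the following symmetric procedure on $n=800N$ signed symbols.

If either sign occurs fewer than $200N$ times, reject. Otherwise cut the first $200N$ symbols of each sign into blocks of length $N$. Form 100 disjoint groups, each with two positive blocks $\overline x,\overline x'$ and two negative blocks $\overline y,\overline y'$. Give each group the score

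$$\mathbf 1\{S^*(\overline x,\overline y,\overline x')=\mathtt x\}-\mathbf 1\{S^*(\overline x,\overline y,\overline y')=\mathtt x\}\in[-1,1],$$

and accept if the average score exceeds $0.4$.

By Fact 8, the initial rejection has probability at most $2e^{-n/8}\le2e^{-100}$. Condition on any signs that pass this step. By Fact 1, the scores are then independent. With the true signs, positive blocks come from $P$ and negative blocks from $Q$, so each score has mean at least $0.9-0.1=0.8$. With the signs $\tilde s^n$, all blocks come from $(P+Q)/2$, so each score has mean 0.

In either case, Fact 8 shows that the average falls on the wrong side of $0.4$ with probability at most $e^{-8}$. The two acceptance probabilities therefore differ by at least $1-2e^{-100}-2e^{-8}>0.99$. ■
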